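# The sharp constant in the pairwise coupling condition for phase locking of Kuramoto oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to choose the gains of a Kuramoto network is to make the gain between every two oscillators at least $c$ times the difference of their natural frequencies. For a connected network of $N$ oscillators with symmetric gains, Krishnan, Mahindrakar and Hiremath showed that $c=N/2$ yields synchronization from initial phases in an open quarter circle. We determine how far this factor can be lowered. The condition guarantees a phase-locked state that is locally asymptotically stable modulo rotation, in every such network of every size, if and only if $c\ge 3\pi/8=1.178\ldots$. For each smaller $c$ and all large $N$, we construct a network in which no solution synchronizes. Sufficiency is derived from the affine isoperimetric inequality. We also show that $c=4$ gives synchronization from the whole open quarter circle, although $N/2$ is needed to keep that set invariant.

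**Index Terms:** Kuramoto model, phase locking, critical coupling, semistability, Hill's equation, affine isoperimetric inequality.

## I. Introduction

Oscillators with different natural frequencies can lock only if they are coupled strongly enough. When the gains may vary from link to link, it is natural to put large gains where the frequency mismatch is large. For the Kuramoto model

$$\dot\theta_i=\omega_i+\frac1N\sum_{j=1}^N K_{ij}\sin(\theta_j-\theta_i),\qquad K_{ij}=K_{ji}\ge0, \tag{1}$$

this suggests the pairwise condition

$$K_{ij}\ge c\,|\omega_i-\omega_j|\quad\text{for all } i\ne j. \tag{P$_c$}$$

It can be checked one pair at a time. It puts no upper bound on the gains and does not restrict the links between oscillators of equal frequency.

In [1, Lemma 4.2 and its proof], Krishnan, Mahindrakar and Hiremath show that (P$_c$) with $c=N/2$ keeps the phases inside a quarter circle. They then deduce synchronization from semistability theory. In [2], Dörfler and Bullo find the sharp condition $K>\max\omega_i-\min\omega_i$ for a uniform gain $K$. In [3] they give two tests for non-uniform gains, based on the smallest gain and on the algebraic connectivity. Gushchin, Mallada and Tang [4] refine the invariance argument by counting common neighbours.

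These tests do not give a size-independent constant in (P$_c$). Suppose that the oscillators form two equal frequency classes and that (P$_c$) holds with equality. Then the smallest gain is zero, and both the connectivity test and the common-neighbour test require $c$ of order $N$. The tests in [5], [6] use the pseudoinverse of the Laplacian and certify states in which coupled oscillators are at most $\pi/2$ apart. Such states need not exist at the constant found here (Example 5.1).

The case of equality in (P$_c$) has its own literature. Leyva et al. [7] studied it as a mechanism for explosive synchronization and treated the continuum model under a near-synchrony approximation. Pando et al. [8] recently proposed it as a way to spend a fixed coupling budget, and studied it by simulation and through a continuum self-consistency equation. We are not aware of an earlier sharp bound valid for all frequency vectors, even in this special case.

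Our results concern connected networks, with stability understood locally and modulo rotation.

- If $c\ge3\pi/8$, every network satisfying (P$_c$) has an asymptotically stable phase-locked state in an open half circle (Theorem 4.1).
- If $0<c<3\pi/8$, then for every large $N$ some network with equality in (P$_c$) has no synchronizing solution (Theorem 5.1).
- If $c\ge4$, every solution starting in an open quarter circle synchronizes exponentially (Proposition 4.1). Invariance of the quarter circle, by contrast, can fail for every $c<N/2$ (Example 5.2).

The main step exchanges the roles of phases and frequencies. We compare the locking equation with an eigenvalue problem for the Laplacian with weights $|\sin(\theta_i-\theta_j)|/N$. A loss of monotonicity in its top eigenvector produces a closed convex curve. The affine isoperimetric inequality rules out that curve when the eigenvalue is too small, and this is where $3\pi/8$ arises.

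Section II sets up the comparison, and Section III studies the eigenvalue problem. Section IV proves the sufficient conditions. Section V gives the matching lower bound and three examples, and Section VI concludes.

### A. Notations and preliminaries

For $g\in\mathbb R^N$, let $\bar g$ be the mean of its entries and $D(g)=\max g_i-\min g_i$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Functions on $\mathbb T=\mathbb R/\pi\mathbb Z$ are identified with $\pi$-periodic functions. We write $\mathcal Z$ for the functions in the Sobolev space $H^1(\mathbb T)$ with zero integral. The function $\sigma(x)=|\sin x|$ satisfies

$$\sigma''+\sigma=2\delta_0\ \text{ on }\mathbb T,\qquad \int_{\mathbb T}\sigma=2. \tag{2}$$

### B. Background on convex curves and degree

We use the affine isoperimetric inequality of Blaschke [9], in the form valid for non-smooth convex bodies [10], [11].

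**Theorem 1.1.** *If a piecewise smooth closed curve $\Gamma$ runs once counterclockwise around the boundary of a planar convex body of area $A$, then*

$$\Big(\int\det(\Gamma',\Gamma'')^{1/3}\,dx\Big)^3\le8\pi^2A .$$

The integral is called the affine length of $\Gamma$.

We also use the homotopy invariance and additivity of the Brouwer degree, and the following consequence of the splitting lemma [12]. Let $U(\xi,t)$, with $t$ scalar, have an isolated critical point at which $U_{\xi\xi}$ is positive definite. In suitable local coordinates $U=\|\tilde\xi\|^2+u(t)$, so the local degree of $\nabla U$ is that of $u'$. This degree equals $+1$ exactly when the point is a strict local minimum, and is $0$ or $-1$ otherwise.

## II. Kuramoto model

Throughout, $N\ge2$, $c>0$, and the graph of positive gains is connected. Under (P$_c$), connectedness is automatic unless all the frequencies are equal. We lift the phases to $\mathbb R$ and pass to a rotating frame, so that $\omega,\theta\in\mathbf 1^\perp$. Then (1) becomes

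$$\dot\theta=\omega-F(\theta)=-\nabla U(\theta), \tag{3}$$

where

$$F_i(\theta)=\frac1N\sum_jK_{ij}\sin(\theta_i-\theta_j),\qquad U(\theta)=-\omega^\top\theta-\frac1N\sum_{i<j}K_{ij}\cos(\theta_i-\theta_j).$$

A solution *synchronizes* if $\dot\theta_i-\dot\theta_j\to0$ for all $i,j$. A *phase-locked state* is a point $\theta^*\in\mathbf 1^\perp$ with $F(\theta^*)=\omega$. Its stability refers to the flow on $\mathbf 1^\perp$. If $\theta^*$ is asymptotically stable, then every point of the line $\theta^*+\mathbb R\mathbf 1$ is a semistable equilibrium of (3) on $\mathbb R^N$, in the sense of [13].

Define the *chord Laplacian* $L_\theta$ by

$$(L_\theta g)_i=\frac1N\sum_j\sigma(\theta_i-\theta_j)(g_i-g_j),$$

and let $\Lambda(\theta)$ be its largest eigenvalue. This matrix depends on the phases alone. The next lemma links it to the network.

**Lemma 2.1.** *Assume (P$_c$) and $D(\theta)<\pi$. Let $g_i=G(\theta_i)$, where $G$ is strictly increasing on $[\min\theta,\max\theta]$. Then*

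$$g^\top F(\theta)\ge c\,|\omega^\top L_\theta g| .$$

*Moreover, $g^\top F(\theta)>0$ if $D(\theta)>0$.*

*Proof.* The numbers $\sin(\theta_i-\theta_j)$ and $g_i-g_j$ have the same sign. Therefore

$$g^\top F(\theta)=\frac1N\sum_{i<j}K_{ij}\,\sigma(\theta_i-\theta_j)\,|g_i-g_j|,$$

whereas

$$\omega^\top L_\theta g=\frac1N\sum_{i<j}(\omega_i-\omega_j)\,\sigma(\theta_i-\theta_j)\,(g_i-g_j).$$

The inequality follows term by term. If $D(\theta)>0$, connectedness gives a positive term in the first sum. ∎

## III. Spectral analysis of the chord Laplacian

### A. Hill's equation and a convex curve

Let $\nu$ be a finite nonnegative combination of point masses on $\mathbb T$. Set

$$\mathcal A_\nu y=-y''-y-\nu y,\qquad Q_\nu(y)=\int_{\mathbb T}(y'^2-y^2)\,dx-\int_{\mathbb T}y^2\,d\nu .$$

A solution of $\mathcal A_\nu y=\text{const}$ is continuous and piecewise smooth, and $y'$ jumps by $-\nu(\{x\})y(x)$ at an atom $x$. Such a solution is determined by its initial data. The Wronskian of two such functions is continuous, because the jumps cancel.

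The use of plane curves to study Hill's equation is classical; see [14], [15]. We need the following estimate.

**Lemma 3.1.** *For every $n$ there is $\epsilon_n>0$ with the following property. Suppose that $\nu$ has at most $n$ atoms and that $Q_\nu\ge0$ on $\mathcal Z$. Let $h$ and $y\not\equiv0$ be $\pi$-periodic, with*

$$\mathcal A_\nu h=-\lambda<0,\qquad \mathcal A_\nu y=0,$$

*where $\lambda$ is a constant. If $hy'-h'y$ vanishes somewhere, then*

$$\int_{\mathbb T}h\ge\Big(\frac\pi4+\epsilon_n\Big)\lambda .$$

*Proof.* *Step 1: a closed curve.* Choose a solution $y_2$ of $\mathcal A_\nu y_2=0$ on $\mathbb R$ such that $Y=(y,y_2)$ satisfies $\det(Y,Y')=1$. Put

$$\Gamma=(\Gamma_1,\Gamma_2)=\frac{h'Y-hY'}{\lambda}.$$

This curve is continuous. Between atoms we have $h''=\lambda-h$ and $Y''=-Y$, so

$$\Gamma'=Y,\qquad \det(\Gamma',\Gamma'')=1,\qquad \det(\Gamma,\Gamma')=h/\lambda. \tag{4}$$

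Since $y$ is periodic and the Wronskian is constant, $y_2(x+\pi)=y_2(x)+\tau y(x)$ for some $\tau$. Hence

$$\Gamma(x+\pi)=\Gamma(x)+(0,\tau\Gamma_1(x)).$$

By assumption, $\Gamma_1(x_0)=0$ for some $x_0$. Thus $\Gamma$ is closed on $[x_0,x_0+\pi]$.

*Step 2: the curve is convex.* The angle of the tangent $Y$ is continuous and has derivative $1/\|Y\|^2>0$. We claim that it increases by at most $2\pi$ on $[x_0,x_0+\pi]$.

Otherwise the nonzero solution $w=\det(Y(x_0),Y)$ vanishes at three points $x_0<x_1<x_2<x_0+\pi$. Restrict $w$ to $[x_0,x_1]$ and to $[x_1,x_2]$, and extend both pieces by zero to $\mathbb T$. Integration by parts shows that $Q_\nu$ vanishes on the span of these two functions. This span contains a nonzero $\varphi\in\mathcal Z$, which then minimizes $Q_\nu$ on $\mathcal Z$. So $\mathcal A_\nu\varphi$ is constant. But $\varphi$ vanishes on $(x_2,x_0+\pi)$, so the constant is zero and $\varphi\equiv0$. This contradiction proves the claim.

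Now fix $x\in(x_0,x_0+\pi)$ and let $\Gamma(\xi)$ go once around the closed curve, starting at $\Gamma(x)$. The function $\det(Y(x),\Gamma(\xi)-\Gamma(x))$ starts and ends at zero. By the claim, it first strictly increases and then strictly decreases. The rest of the curve therefore lies strictly to the left of the tangent at $x$. It follows that $\Gamma$ is simple and bounds a convex body, possibly with a corner at $\Gamma(x_0)$. By (4), its affine length is $\pi$ and its area is

$$A=\frac1{2\lambda}\int_{\mathbb T}h .$$

*Step 3: the area.* Theorem 1.1 gives $A\ge\pi/8$. To gain a margin, choose a subinterval of $[x_0,x_0+\pi]$ of length $\ell=\pi/(n+1)$ with no atom in its interior. There $Y''=-Y$. After an area-preserving affine map, this part of $\Gamma$ is the circular arc $E(t)=(\cos t,\sin t)$, $0\le t\le\ell$.

Fix $\chi\in C_c^\infty(0,\ell)$ with $\int\chi=1$, and set $p=1-\varepsilon\chi$. Replace the arc by $P=pE+p'E'$. Since $P'=(p+p'')E'$, the endpoints and tangent directions are unchanged for small $\varepsilon>0$, so the new curve is still convex. Its area and affine length change by

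$$\frac12\int_0^\ell\big(p(p+p'')-1\big)=-\varepsilon+O(\varepsilon^2),\qquad \int_0^\ell\big((p+p'')^{2/3}-1\big)=-\frac23\varepsilon+O(\varepsilon^2).$$

Theorem 1.1, applied to the new curve, gives $A\ge\pi/8+\frac34\varepsilon+O(\varepsilon^2)$. All the constants depend only on $n$, so fixing a small $\varepsilon$ completes the proof. ∎

The equation $\pi\lambda-2=\pi\lambda/4$ has the root $\lambda=8/(3\pi)$. We may therefore fix, for the rest of the paper, a number $\lambda$ depending only on $N$ such that

$$\frac8{3\pi}<\lambda<1,\qquad 0<\pi\lambda-2<\Big(\frac\pi4+\epsilon_{N+1}\Big)\lambda. \tag{5}$$

### B. Monotone eigenvectors

For a configuration $\theta$, define

$$h(x)=h_\theta(x)=\lambda-\frac1N\sum_j\sigma(x-\theta_j),\qquad h_i=h(\theta_i),\qquad M=\lambda I-L_\theta .$$

For $g\in\mathbb R^N$, define $u_g(x)=-\frac1N\sum_jg_j\sigma(x-\theta_j)$. These definitions and (2) give

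$$\int_{\mathbb T}h=\pi\lambda-2,\qquad \mathcal A_0u_g=\frac2N\sum_jg_j\delta_{\theta_j},\qquad (Mg)_i=h_ig_i-u_g(\theta_i). \tag{6}$$

The next lemma places $h$ in the setting of Lemma 3.1.

**Lemma 3.2.** *Suppose that $\Lambda(\theta)\le\lambda$. Then every $h_i$ is positive. The measure $\nu=\frac2N\sum_jh_j^{-1}\delta_{\theta_j}$ satisfies $\mathcal A_\nu h=-\lambda$, and $Q_\nu\ge0$ on $\mathcal Z$.*

*Proof.* The matrix $M$ is positive semidefinite and $M\mathbf 1=\lambda\mathbf 1$. Hence

$$g^\top Mg\ge\lambda N\bar g^2\quad\text{for all }g. \tag{7}$$

In particular, $h_i=M_{ii}\ge\lambda/N$. The equation $\mathcal A_\nu h=-\lambda$ follows from (2).

Given $y\in\mathcal Z$, put $g_j=y(\theta_j)/h_j$. By (6),

$$Q_0(y-u_g)=Q_0(y)-\frac4N\sum_jh_jg_j^2+\frac2N\sum_jg_ju_g(\theta_j)=Q_\nu(y)-\frac2N\,g^\top Mg .$$

The mean of $y-u_g$ over $\mathbb T$ is $2\bar g/\pi$. The form $Q_0$ is diagonal in the Fourier basis and positive on the nonconstant modes, so $Q_0(y-u_g)\ge-4\bar g^2/\pi$. With (7) and (5), this gives

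$$Q_\nu(y)\ge(2\lambda-4/\pi)\,\bar g^2\ge0. \qquad ∎$$

Call $g$ *$h$-increasing* if $g_i=G(\theta_i)$ for a function $G$ that is strictly increasing on every interval where $h>0$.

**Lemma 3.3.** *Suppose that $\Lambda(\theta)\le\lambda$.*

*(i) If $L_\theta g=\lambda g$ and $g\ne0$, then $g$ or $-g$ is $h$-increasing.*

*(ii) If $h(z)=0$, then $h'(z)\ne0$. If also $\Lambda(\theta)<\lambda$, there are an $h$-increasing vector $g$ and a number $\eta>0$ such that*

$$(Mg)_i=\eta\,h'(z)\,\sigma(z-\theta_i)\quad\text{for all }i.$$

*Proof.* (i) Let $y=u_g$. By (6), $y(\theta_i)=h_ig_i$, so $y\not\equiv0$ and $\mathcal A_\nu y=0$. By (5) and (6), the integral of $h$ is too small for the conclusion of Lemma 3.1. Thus $hy'-h'y$ has no zero, and after a change of sign it is positive. Take $G=y/h$.

(ii) Since every $h_j$ is positive, $z$ is not an atom of $\nu$, and $h$ is smooth near $z$. For $m\in\mathbb R$, let

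$$\rho(m)=\min\Big\{Q_\nu(y)-my(z)^2:\ y\in\mathcal Z,\ \int_{\mathbb T}y^2=1\Big\}.$$

The minimum exists because $H^1(\mathbb T)$ embeds compactly in $C(\mathbb T)$. The function $\rho$ is finite and concave, hence continuous. It is nonnegative at $0$ and negative for large $m$.

Choose $m\ge0$ with $\rho(m)=0$, let $y$ be a minimizer, and put $\tilde\nu=\nu+m\delta_z$. Then $Q_{\tilde\nu}\ge0$ on $\mathcal Z$, and $\mathcal A_{\tilde\nu}y=\kappa$ for a constant $\kappa$. Because $h(z)=0$, we still have $\mathcal A_{\tilde\nu}h=-\lambda$. Pairing the two equations gives $\kappa\int h=-\lambda\int y=0$, so $\kappa=0$.

The measure $\tilde\nu$ has at most $N+1$ atoms. As in (i), Lemma 3.1 lets us assume that $hy'-h'y>0$ everywhere. At $z$ this reads $-h'(z)y(z)>0$, so $h'(z)\ne0$.

The vector $g_j=y(\theta_j)/h_j$ is $h$-increasing. Since $\mathcal A_0$ is injective on $\pi$-periodic functions, (2) and (6) give

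$$y=u_g-\frac m2\,y(z)\,\sigma(\cdot-z).$$

Evaluating at $\theta_i$ yields the stated formula with $\eta=-my(z)/(2h'(z))\ge0$. If $\eta=0$, then $m=0$ and $Mg=0$. When $\Lambda(\theta)<\lambda$, this forces $g=0$ and $y\equiv0$, which is impossible. ∎

**Remark 3.1.** When the weights of a Laplacian are monotone in the distance along a line, monotonicity of an extreme eigenvector follows from the Perron–Frobenius theorem [16], [17]. The weights $\sigma(\theta_i-\theta_j)$ need not have that property once $D(\theta)>\pi/2$.

## IV. N-oscillator network

### A. A region containing a phase-locked state

Define

$$\mathcal S=\Big\{\theta\in\mathbf 1^\perp:\ \Lambda(\theta)\le\lambda,\ \ h_\theta\ge0\text{ on }[\min\theta,\max\theta],\ \ \min_{\mathbb T}h_\theta\le0\Big\},$$

and let $\mathcal O=\{\theta\in\mathcal S:\Lambda(\theta)<\lambda\}$. These sets do not depend on the gains or the frequencies.

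**Lemma 4.1.** *Every $\theta\in\mathcal S$ satisfies*

$$h_\theta>0\text{ on }[\min\theta,\max\theta],\qquad \min_{\mathbb T}h_\theta<0,\qquad D(\theta)<\pi. \tag{8}$$

*The set $\mathcal O$ is a bounded open neighbourhood of $0$ in $\mathbf 1^\perp$. If (P$_c$) holds with $c\ge3\pi/8$, then $\nabla U$ has no zero on $\partial\mathcal O$ and has degree $1$ on $\mathcal O$.*

*Proof.* By Lemmas 3.2 and 3.3, $h_\theta$ is positive at each $\theta_j$ and changes sign at each of its zeros. This gives the first two statements in (8). The third follows from them, since $h_\theta$ has period $\pi$.

The set $\mathcal S$ is closed, and the conditions in (8) are open. Hence $\mathcal O$ is open and bounded, and

$$\partial\mathcal O\subset\mathcal S\cap\{\Lambda=\lambda\}.$$

For $\theta=0$ we have $\Lambda=0$ and $h=\lambda-\sigma$. Since $0<\lambda<1$, it follows that $0\in\mathcal O$.

Suppose that $F(\theta)=\tau\omega$ with $\theta\in\partial\mathcal O$ and $\tau\in[0,1]$. By Lemma 3.3(i) and (8), Lemma 2.1 applies to an eigenvector $g$ of $L_\theta$ with eigenvalue $\lambda$. It gives

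$$\tau\,\omega^\top g>0,\qquad \tau\,\omega^\top g\ge c\lambda\,|\omega^\top g|.$$

This is impossible, because $c\lambda>1$. So $\nabla U=F-\omega$ has no zero on $\partial\mathcal O$ and has the same degree as $F$.

Lemma 2.1 with $g=\theta$ shows that $0$ is the only zero of $F$ in $\mathcal O$. The Jacobian there is the Laplacian of a connected graph, which is positive definite on $\mathbf 1^\perp$. The degree is therefore $1$. ∎

### B. Stability

Lemma 4.1 provides a phase-locked state. Stability needs a further argument, because the Hessian $J$ of $U$,

$$v^\top Jv=\frac1N\sum_{i<j}K_{ij}\cos(\theta_i-\theta_j)(v_i-v_j)^2,$$

may contain negative weights. We show that it is positive along the level sets of the order parameter. Put $Z(\theta)=\sum_je^{\mathrm i\theta_j}$ and $R=|Z|^2$.

**Lemma 4.2.** *Assume (P$_c$) with $c\ge3\pi/8$ and $\omega\ne0$. Let $\theta\in\mathcal O$ be phase-locked. Then $v^\top Jv>0$ for every nonzero $v\in\mathbf 1^\perp$ with $v^\top\nabla R(\theta)=0$.*

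*Proof.* *Step 1: a reference angle.* On the interval $(\max\theta,\min\theta+\pi)$ we have $h(x)=\lambda-\frac1N\sum_j\sin(x-\theta_j)$, which is strictly convex. By (8), $h$ has exactly two zeros $z_1<z_2$ there. It is negative between them, and $h'(z_1)<0<h'(z_2)$.

For every $h$-increasing $g$, Lemma 2.1 gives $\omega^\top g\ge c|\omega^\top L_\theta g|$. Since $c\lambda>1$, it follows that $\omega^\top Mg\ge0$. Apply this to the vectors supplied by Lemma 3.3(ii) at $z_1$ and $z_2$:

$$\sum_i\omega_i\sin(z_1-\theta_i)\le0\le\sum_i\omega_i\sin(z_2-\theta_i).$$

Choose $z\in[z_1,z_2]$ where this sum vanishes, and put $k_i=\sin(z-\theta_i)$ and $s_i=\cos(z-\theta_i)$. Then

$$k_i>0,\qquad \sum_i\omega_ik_i=0,\qquad \bar k=\lambda-h(z)\ge\lambda .$$

By the triangle inequality,

$$w_i:=\frac1N\sum_j|\omega_i-\omega_j|\,k_j\ge\lambda|\omega_i| .$$

Also $w_i>0$, since the frequencies are not all equal. Consequently

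$$cw_i-\omega_is_i\ge(c-1/\lambda)\,w_i>0. \tag{9}$$

*Step 2: the quadratic form.* We have $Z\ne0$ because $D(\theta)<\pi$. The condition $v^\top\nabla R=0$ says that $\sum_jv_je^{\mathrm i\theta_j}=tZ$ for a real number $t$. Replacing $v$ by the nonzero vector $v-t\mathbf 1$ does not change $v^\top Jv$. We may thus assume that

$$\sum_jv_j\cos\theta_j=\sum_jv_j\sin\theta_j=0. \tag{10}$$

Let $a_i=v_i^2s_i/k_i$. The identities $\sin(\theta_i-\theta_j)=s_ik_j-k_is_j$ and $\cos(\theta_i-\theta_j)=k_ik_j+s_is_j$ give

$$\begin{aligned}B_{ij}&:=\cos(\theta_i-\theta_j)(v_i-v_j)^2+\sin(\theta_i-\theta_j)(a_i-a_j)\\&=\frac{k_j}{k_i}v_i^2+\frac{k_i}{k_j}v_j^2-2v_iv_j\cos(\theta_i-\theta_j)\ \ge0 .\end{aligned}$$

This is a discrete form of the familiar convexity of the energy of maps into a hemisphere; compare [18]. Since $F(\theta)=\omega$,

$$v^\top Jv=\frac1N\sum_{i<j}K_{ij}B_{ij}-\omega^\top a .$$

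As every $B_{ij}$ is nonnegative, we can apply (P$_c$) to obtain

$$v^\top Jv\ge\sum_i\frac{v_i^2}{k_i}(cw_i-\omega_is_i)-\frac cN\sum_{i,j}|\omega_i-\omega_j|\,v_iv_j\cos(\theta_i-\theta_j). \tag{11}$$

The first sum is positive by (9). For real numbers $x_j$ with $\sum_jx_j=0$, we have the standard identity

$$-\sum_{i,j}|\omega_i-\omega_j|\,x_ix_j=2\int_{\mathbb R}\Big(\sum_{\omega_j>r}x_j\Big)^2dr .$$

By (10), it applies to $x_j=v_j\cos\theta_j$ and to $x_j=v_j\sin\theta_j$. So the last term of (11), with its sign, is nonnegative. ∎

We can now prove the sufficient condition.

**Theorem 4.1.** *Every connected network satisfying (P$_c$) with $c\ge3\pi/8$ has a locally asymptotically stable phase-locked state $\theta^*$ with $D(\theta^*)<\pi$. For fixed gains, this state is exponentially stable for almost every $\omega$ satisfying (P$_c$).*

*Proof.* If $\omega=0$, take $\theta^*=0$. Otherwise let $\mathcal E$ be the set of phase-locked states in $\mathcal O$. It is compact by Lemma 4.1.

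At a point of $\mathcal E$, Lemma 4.2 gives linear coordinates $(\xi,t)\in\mathbb R^{N-2}\times\mathbb R$ in which $U_{\xi\xi}$ is positive definite. Locally, the equation $U_\xi=0$ defines an analytic curve $\xi=\xi(t)$. The nearby points of $\mathcal E$ correspond to the critical points of the analytic function $u(t)=U(\xi(t),t)$. Thus each point of $\mathcal E$ is either isolated or interior to a regular arc contained in $\mathcal E$.

The non-isolated points form a compact set. If this set is nonempty, choose a point of it where $R$ is largest. The tangent $v\ne0$ to the arc there satisfies $Jv=0$ and $v^\top\nabla R=0$, contradicting Lemma 4.2. Hence $\mathcal E$ is finite.

By Lemma 4.1, the local degrees at the points of $\mathcal E$ sum to $1$. By Section I-B, one of these points, $\theta^*$, is a strict local minimum of $U$. It is an isolated critical point and $\dot U=-\|\nabla U\|^2$, so it is asymptotically stable.

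By Sard's theorem, almost every $\omega$ is a regular value of $F:\mathbf 1^\perp\to\mathbf 1^\perp$. For such $\omega$, the Hessian at a local minimum is positive definite, which gives exponential stability. ∎

### C. Synchronization from an arc

With a larger absolute constant we recover the full set of initial phases treated in [1]. The subadditivity and contraction steps below are standard [2], [3]. The additional ingredient is Lemma 2.1.

**Proposition 4.1.** *Suppose that a connected network satisfies (P$_c$) with $c>2$, and let $\gamma=\arcsin(2/c)$. There is a phase-locked state $\theta^*$ with $D(\theta^*)\le\gamma$. Every solution with $D(\theta(0))<\pi-3\gamma$ converges to it exponentially. For $c\ge4$, this includes every solution with $D(\theta(0))<\pi/2$.*

*Proof.* Suppose first that $F(\theta)=\omega$ and $0<D(\theta)\le\pi/2$. By connectedness, some oscillator $i$ of maximal phase has $\omega_i=F_i(\theta)>0$. Put $g_j=\sin(\theta_j-\theta_i)$, which is a strictly increasing function of $\theta_j$. By (P$_c$),

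$$\omega_i\ge\frac cN\sum_j(\omega_i-\omega_j)\sin(\theta_i-\theta_j)=\frac{c\,\omega_i}N\sum_j\sin(\theta_i-\theta_j)+\frac cN\,\omega^\top g .$$

Lemma 2.1 gives $\omega^\top g\ge0$, so $\frac1N\sum_j\sin(\max\theta-\theta_j)\le1/c$. Symmetrically, $\frac1N\sum_j\sin(\theta_j-\min\theta)\le1/c$. Adding these and using $\sin a+\sin b\ge\sin(a+b)$ gives $\sin D(\theta)\le2/c$. Hence $D(\theta)\le\gamma$.

The same estimate holds with $\tau\omega$ in place of $\omega$, for $\tau\in[0,1]$. Consider the set of $\tau$ for which $F(\theta)=\tau\omega$ has a solution with $D(\theta)\le\gamma$. It contains $0$ and is closed. Since $J$ is positive definite on $\mathbf 1^\perp$ when $D(\theta)<\pi/2$, the implicit function theorem and the estimate show that it is also open in $[0,1]$. It therefore contains $1$, which gives $\theta^*$.

Let $\zeta=\theta-\theta^*$. We have $D(\zeta(0))<\pi-2\gamma$, so we can fix $r$ strictly between these two numbers. As long as $D(\zeta)\le r$,

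$$\dot\zeta_i=-\frac1N\sum_jK_{ij}b_{ij}(\zeta_i-\zeta_j),$$

where, with $\operatorname{sinc}x=(\sin x)/x$,

$$b_{ij}=b_{ji}=\cos\Big(\theta_i^*-\theta_j^*+\frac{\zeta_i-\zeta_j}2\Big)\operatorname{sinc}\frac{\zeta_i-\zeta_j}2\ \ge\ \frac2\pi\cos\Big(\gamma+\frac r2\Big)>0 .$$

So $D(\zeta)$ does not increase, and the bound holds for all time. Connectedness now gives exponential decay of $\|\zeta\|^2$. Finally, $c\ge4$ implies $\gamma\le\pi/6$. ∎

## V. Lower bound and examples

We first show that the constant in Theorem 4.1 cannot be lowered, even if one gives up stability and allows the phases to lie anywhere on the circle.

Let $q:(0,1)\to\mathbb R$ be the quantile function of the density $\frac2\pi(1+w^2)^{-2}$. This is the law of $\tan\phi$ when $\phi$ has density $\frac2\pi\cos^2\phi$ on $I=(-\pi/2,\pi/2)$. Its mean is $0$ and its variance is $1$. Define

$$\omega_j=N\int_{(j-1)/N}^{j/N}q(u)\,du,\qquad K_{ij}=c\,|\omega_i-\omega_j|. \tag{12}$$

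**Theorem 5.1.** *Let $0<c<3\pi/8$. For all sufficiently large $N$, no solution of the network (12) synchronizes.*

*Proof.* Write $\psi(a)=a|a|$. We claim that, for every measurable $\Theta:(0,1)\to\mathbb R$,

$$\iint\psi\big(q(u)-q(u')\big)\sin\big(\Theta(u)-\Theta(u')\big)\,du\,du'\le\frac{16}{3\pi}. \tag{13}$$

Substitute $q(u)=\tan\phi$ and put $f(\phi)=e^{\mathrm i\Theta(u)}$. We have

$$\psi(\tan\phi-\tan\phi')=\frac{\psi(\sin(\phi-\phi'))}{\cos^2\phi\,\cos^2\phi'},$$

and the densities cancel the denominator. The left side of (13) is therefore $\frac4{\pi^2}\operatorname{Im}\int_I(Tf)\bar f$, where the bar denotes complex conjugation and

$$(Tf)(\phi')=\int_I\psi(\sin(\phi-\phi'))f(\phi)\,d\phi .$$

The functions $e^{\mathrm in\phi}$ with $n$ odd form an orthogonal basis of $L^2(I)$. For each of them the integrand is $\pi$-periodic in $\phi$. They are thus eigenfunctions of $T$, with eigenvalues

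$$\int_0^\pi\sin^2x\;e^{\mathrm inx}\,dx=\frac{4\mathrm i}{n(4-n^2)}.$$

So $T$ has norm $4/3$. Since $\int_I|f|^2=\pi$, (13) follows.

Let $q_N$ and $\Theta$ be the step functions with values $\omega_j$ and $\theta_j$ on $((j-1)/N,j/N)$. Then $d_N=\|q-q_N\|_{L^2}$ tends to $0$, and $\|q_N\|_{L^2}^2=1-d_N^2$.

Use $|\psi(a)-\psi(b)|\le|a-b|(|a|+|b|)$ and the Cauchy–Schwarz inequality. They show that replacing $q$ by $q_N$ changes the left side of (13) by at most $\sqrt2\,d_N\cdot2\sqrt2=4d_N$. After this replacement, the integral equals $\frac2{cN}\,\omega^\top F(\theta)$. Hence, at every point of phase space,

$$\frac1N\,\omega^\top\dot\theta\ \ge\ 1-\frac{8c}{3\pi}-d_N^2-2c\,d_N .$$

The right side is positive for large $N$. Since $\sum_i\omega_i=0$, synchronization would force the left side to tend to zero. ∎

For the proportional coupling of [7], [8], the two theorems give bounds that hold for every frequency vector.

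**Corollary 5.1.** *Let $K_{ij}=c|\omega_i-\omega_j|$, with the frequencies not all equal. No solution synchronizes if $c<1$, and an asymptotically stable phase-locked state exists if $c\ge3\pi/8$. Neither constant can be improved uniformly in $N$ and $\omega$.*

*Proof.* We have $\omega^\top F(\theta)\le\frac cN\sum_{i<j}(\omega_i-\omega_j)^2=c\|\omega\|^2$. So $\omega^\top\dot\theta\ge(1-c)\|\omega\|^2$, which proves the first statement. If $\omega$ takes two values and $c\ge1$, placing the faster class $\arcsin(1/c)$ ahead of the slower one gives a phase-locked state. The remaining statements are Theorems 4.1 and 5.1. ∎

The following examples show that three natural strengthenings of Theorem 4.1 fail. Frequencies are given up to a common shift.

**Example 5.1 (coupled oscillators more than $\pi/2$ apart).** Let $\omega=(1,-1,0,0,0)$ and $K_{ij}=c|\omega_i-\omega_j|$ with $c=3\pi/8$. Suppose that oscillators $1$ and $2$ are within $\pi/2$ of each other on the circle. Then $\sin(\theta_1-\theta_j)+\sin(\theta_j-\theta_2)\le\sqrt2$ for every $j$, so

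$$F_1-F_2\le\frac c5\,(4+3\sqrt2)<2=\omega_1-\omega_2 .$$

In every phase-locked state, including the stable one, this coupled pair is therefore more than $\pi/2$ apart. No test that certifies only states with all coupled pairs within $\pi/2$ can yield Theorem 4.1.

**Example 5.2 (invariance requires $N/2$).** Let $\omega_2=0$, let $\omega_j=1$ for $j\ne2$, and take $K_{ij}=c|\omega_i-\omega_j|$ with $c<N/2$. When $\theta_1=\pi/2$ and all the other phases are zero,

$$\dot\theta_1-\dot\theta_2=1-2c/N>0 .$$

By continuity, nearby solutions that start in $\{D<\pi/2\}$ leave that set. The factor $N/2$ in [1] is thus optimal for invariance.

**Example 5.3 (no constant gives global synchronization).** Fix any $c$. We use a twisted state of a ring [19]. Let oscillators $1,\dots,5$ have frequency $0$ and form a cycle with gain $\kappa$. Couple each of them with gain $c$ to a sixth oscillator of frequency $1$. Then (P$_c$) holds.

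Let $\zeta\in\mathbb R^5$ be the vector $(\theta_j-2\pi j/5)_{j\le5}$ with its mean removed. Since $\cos(2\pi/5)>0$, there are absolute constants $a,r_0>0$ such that

$$\frac12\frac d{dt}\|\zeta\|^2\le-a\kappa\|\zeta\|^2+c\|\zeta\|\qquad\text{for }\|\zeta\|\le r_0 .$$

Choose $0<r<\min(r_0,1/c)$ and $\kappa>c/(ar)$. The open set $\{\|\zeta\|<r\}$ is then positively invariant. On it $|\sum_{j\le5}e^{\mathrm i\theta_j}|\le\sqrt5\,r$, so

$$\dot\theta_6-\frac15\sum_{j\le5}\dot\theta_j=1+\frac c5\sum_{j\le5}\sin(\theta_j-\theta_6)\ge1-\frac{cr}{\sqrt5}>0 .$$

None of these solutions synchronizes.

## VI. Conclusions

For connected Kuramoto networks with symmetric gains, $3\pi/8$ is the smallest constant for which the pairwise condition guarantees a locally stable phase-locked state at every network size. The factor $N/2$ of [1] is exactly what invariance of the quarter circle requires, while synchronization from that set needs a factor of at most $4$. We have not determined the best size-independent factor for the latter property, which lies in $[3\pi/8,4]$, or the best locking constant for each fixed $N$.
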